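\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\oF}{\overline{F}}
\newcommand{\oK}{\overline{K}}

\begin{document}

\title[State-independent sampling for expected shortfall]{State-independent importance sampling for expected shortfall -- how far regular variation can be relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Importance sampling can compute the expected shortfall of a sum of $n$ regularly varying variables with bounded asymptotic relative error. We study how far regular variation can be relaxed when the summands are sampled independently. Let the summands be positive and i.i.d., with a positive density and a tail between constant multiples of $x^{-\beta}$ and $x^{-\alpha}$, where $1<\alpha\le\beta$. We show that bounded relative error is attainable for every such distribution if and only if $n\le 3$ or $\beta\le 4\alpha$. Otherwise the smallest relative variance at level $p$ is, in the worst case, $(\log\frac1{1-p})^{k-3+o(1)}$, where $k$ is the largest integer with $k\le n$ and $k\alpha<\beta$. The lower bound holds along a sequence of levels for a subexponential distribution built from Behrend's sets. It also applies to the scaling mixture and conditional mixture algorithms.
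\end{abstract}

\maketitle

\section{Introduction}

Expected shortfall at a high level is determined by outcomes that standard Monte Carlo rarely produces. The usual remedy is to take an importance sampling algorithm that is efficient for tail probabilities and to apply the risk measure to the weighted empirical distribution. \cite{HS09} carry this out for regularly varying distributions, extending the quantile estimator of \cite{G96}. Their examples are sums of regularly varying variables with tail index greater than two. We ask how much regularity of the tail is needed for their conclusion on expected shortfall.

The setting is the following. Let $X=Z_1+\dots+Z_n$, where $n\ge2$ is fixed and the steps $Z_i$ are positive and i.i.d., with finite mean, distribution function $F$, and a density $f$ that is positive on $(0,\infty)$. The expected shortfall at level $p$ is
\begin{align*}
 \gamma_p=\frac1{1-p}\int_p^1F_X^\leftarrow(y)\,dy .
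\end{align*}
An importance sampling algorithm draws $N$ independent copies of the vector of steps from a distribution $\nu$, weights them by their likelihood ratios, and returns the expected shortfall $\hat\gamma_p$ of the weighted sample. Let $\sigma_p^2$ be the limiting variance of $\sqrt N(\hat\gamma_p-\gamma_p)$. Following \cite{HS09}, we say that the relative error is bounded if $\sigma_p^2/\gamma_p^2$ stays bounded as $p\to1$.

If $\nu$ is unrestricted then $\sigma_p^2$ can be made arbitrarily small, so a lower bound has to refer to a class of algorithms. We consider the \emph{state-independent} ones, under which the steps remain independent. In place of regular variation we assume only that
\begin{align}\label{eq:tail}
 C_0^{-1}(1+x)^{-\beta}\le\oF(x)\le C_0(1+x)^{-\alpha},\qquad x\ge0,
\end{align}
where $\oF=1-F$, $1<\alpha\le\beta$ and $C_0\ge1$. Between these bounds the tail may oscillate freely, and a large sum need not be caused by a single large step. Put
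\begin{align}\label{eq:k}
 k=\max\big\{3,\ \min(n,\lceil\beta/\alpha\rceil-1)\big\},\qquad L=1+\log\frac1{1-p}.
\end{align}
For every $F$ satisfying \eqref{eq:tail} we construct a state-independent algorithm with
\begin{align*}
 \sigma_p^2/\gamma_p^2\le CL^{k-3}
\end{align*}
(Theorem \ref{thm:upper}). For $k\ge4$ we construct a subexponential $F$ satisfying \eqref{eq:tail} such that, along a sequence of levels $p\to1$, every state-independent algorithm has
\begin{align*}
 \sigma_p^2/\gamma_p^2\ge L^{k-3}\exp\big(-C\sqrt{\log L}\big)
\end{align*}
(Theorem \ref{thm:lower}). Thus, for $n\ge4$, the two exponents in \eqref{eq:tail} may differ by a factor of four and by no more. The lower bound also covers the two state-dependent algorithms used by \cite{HS09}, whatever their parameters.

The threshold is visible at finite sample sizes too. For $p>1/2$, a suitable state-independent algorithm reaches relative accuracy $\vep$, with any fixed confidence, from $O(\vep^{-(k-1)})$ samples uniformly in $p$. For $k\ge4$ the example shows that this exponent cannot be lowered, in the sense of Theorem \ref{thm:lower}. The cost of setting up the sampling distribution is not counted in any of these results, and we make no claim about Value-at-Risk.

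The number four has a simple explanation. When $k\alpha<\beta$, a large sum may be caused by $k$ large steps. At relative resolution $1/r$ there are about $r^{k-1}$ ways to divide the sum among them. A state-independent algorithm cannot coordinate the steps, and may have to try all these divisions. On the other hand, an overshoot of relative size $1/r$ enters the variance of expected shortfall with a factor $r^{-2}$. The product $r^{k-3}$ is bounded exactly when $k\le3$.

Efficient algorithms for tail probabilities of regularly varying sums are given by \cite{DLW07} and \cite{HS09b}. \cite{MJB14} obtain state-independent ones after decomposing the event. For other heavy tails, hazard rate twisting is logarithmically efficient under regularity conditions on the hazard function; see \cite{JS02} and \cite{BR14}. For risk measures, \cite{DM21} obtain a relative variance of order $o((1-p)^{-\vep})$, for every $\vep>0$, for general losses under regularity assumptions on the tails. Logarithmic efficiency does not distinguish between the powers of $L$ studied here. The closest lower bound we know is that of \cite{BJZ07}. They show that i.i.d.\ sampling is inefficient for the probability that a heavy-tailed random walk reaches a high level before going below zero, an event which involves an unbounded number of steps. Our example has a fixed number of steps. It uses the sets of \cite{B46} in the manner of \cite{RS78}, to obtain many disjoint solutions of a linear equation and no further ones.

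Section \ref{sec:prelim} collects the facts about the estimator that we need. The upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:lower} contains the example and the lower bounds.

\section{Expected shortfall and importance sampling}\label{sec:prelim}

Let $\mu$ be the distribution of $(Z_1,\dots,Z_n)$, and let $Z$ denote a generic step. Probabilities and expectations without a subscript refer to $\mu$. We write
\begin{align*}
 q=1-p,\qquad v=F_X^\leftarrow(p),
\end{align*}
so that $P(X>v)=q$. A sampling distribution $\nu$ on $(0,\infty)^n$ may depend on $F$, $n$ and $p$. It is always required that $\mu\ll\nu$ on $\{X>v\}$. The weight $w$ is the density, with respect to $\nu$, of the absolutely continuous part of $\mu$. Thus $w$ is a function of the whole vector of steps.

Given $N$ independent samples from $\nu$, with sums $X_i$ and weights $w_i$, put
\begin{align*}
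 \oF_{\nu,N}(t)=\frac1N\sum_{i=1}^Nw_iI\{X_i>t\},\qquad
 \hat\gamma_p=\frac1q\int_p^1(1-\oF_{\nu,N})^\leftarrow(y)\,dy,
\end{align*}
and
\begin{align*}
 H(t)=t+\frac1qE(X-t)_+,\qquad H_N(t)=t+\frac1{qN}\sum_{i=1}^Nw_i(X_i-t)_+ .
\end{align*}
These functions are convex. Their right derivatives are $1-P(X>t)/q$ and $1-\oF_{\nu,N}(t)/q$, which are at most $1$. By the formula of \cite{RU02},
\begin{align}\label{eq:RU}
 \gamma_p=H(v)=\min_tH(t),\qquad\hat\gamma_p=\inf_tH_N(t).
\end{align}
If $N^{-1}\sum_iw_i<q$, both sides of the second identity equal $-\infty$. We define
\begin{align}\label{eq:sigma}
 \sigma_p^2=q^{-2}\Var_\nu\big(w\,(X-v)_+\big).
\end{align}
After a change of variables, this is the limiting variance in Proposition 3.4 of \cite{HS09}. We need a version of that result without conditions on the density in the far tail.

\begin{prop}[cf.\ \cite{SH10}]\label{prop:clt}
If $\mu\ll\nu$, $w$ is bounded and $\sigma_p^2<\infty$, then $\sqrt N(\hat\gamma_p-\gamma_p)$ converges weakly to $N(0,\sigma_p^2)$.
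\end{prop}

\begin{proof}
Let $\hat v=(1-\oF_{\nu,N})^\leftarrow(p)$. Since $F_X$ is strictly increasing, the law of large numbers gives $\hat v\to v$ in probability. When $\hat v$ is finite it minimizes $H_N$, so by convexity
\begin{align*}
 0\le H_N(v)-\hat\gamma_p\le|\hat v-v|\,\big|1-\oF_{\nu,N}(v)/q\big|=o_P(N^{-1/2}).
\end{align*}
Now apply the central limit theorem to $H_N(v)$.
\end{proof}

The next two results are used only for the finite-sample bounds.

\begin{lem}\label{lem:max}
If $\mu\ll\nu$ and $t_1\in\R$, then
\begin{align*}
 E_\nu\sup_{t\ge t_1}|H_N(t)-H(t)|^2\le\frac{16}{Nq^2}\,E\big[w\,(X-t_1)_+^2\big].
\end{align*}
\end{lem}

\begin{proof}
Put $\xi_i=w_i(X_i-t_1)_+$. For $t\ge t_1$ the function $x\mapsto(x-t)_+/(x-t_1)$ on $(t_1,\infty)$ is non-decreasing with values in $[0,1]$. It is therefore a mixture of indicators $I\{x>y\}$, and
\begin{align*}
 q|H_N(t)-H(t)|\le\sup_y\Big|\frac1N\sum_{i=1}^N\xi_iI\{X_i>y\}-E_\nu\xi_1I\{X_1>y\}\Big|.
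\end{align*}
By symmetrization (\cite{VW96}, Lemma 2.3.1), the second moment of the right-hand side is at most four times that of $\sup_y|N^{-1}\sum_ie_i\xi_iI\{X_i>y\}|$, where the $e_i$ are independent random signs. Given the sample, these are partial sums in the order of decreasing $X_i$. Doob's inequality bounds the second moment of their maximum by $4E_\nu\xi_1^2/N$.
\end{proof}

\begin{thm}[\cite{F06}, Theorem 1]\label{thm:feige}
If $S$ is a sum of independent non-negative random variables, each with mean at most $1$, then $S<ES+1$ with probability at least $1/13$.
\end{thm}

\section{Efficient calculation without regular variation}\label{sec:upper}

In this section $k\ge3$ is an integer and at least one of the following assumptions holds.
\begin{itemize}
\item The number of steps satisfies $n\le k$. Nothing is then assumed about the tail, beyond the finite mean.
\item The tail satisfies \eqref{eq:tail} with $\beta\le(k+1)\alpha$.
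\end{itemize}
Under \eqref{eq:tail}, the integer in \eqref{eq:k} has this property. The letter $C$ denotes constants that depend only on $n$ and $k$ and, if $n>k$, on $\alpha$ and $C_0$.

\subsection{The sampling distribution}

Define $u$ by $n\oF(u)=q$. This is the quantile approximation used by \cite{HS09}. It need no longer be asymptotically equivalent to $v$, but we still have
\begin{align}\label{eq:u}
 v\le nu,\qquad u\le n\gamma_p,\qquad E(Z-u)_+\le q\gamma_p,\qquad E(X-v)_+\le q\gamma_p .
\end{align}
The first inequality holds because $P(X>nu)\le n\oF(u)$, and the last follows from \eqref{eq:RU}. The other two follow from
\begin{align*}
 uq/n+E(Z-u)_+=EZ_1I\{Z_1>u\}\le vq+E(X-v)_+=q\gamma_p .
\end{align*}

Next, let
\begin{align*}
 G(y)=\max\Big\{\prod_{i=2}^{k\wedge n}\oF(t_i):\ t_i\ge0,\ \sum_{i=2}^{k\wedge n}t_i\ge y\Big\}.
\end{align*}
The function $G$ is continuous and non-increasing, it equals $1$ for $y\le0$, and $G(y)\le P(Z_2+\dots+Z_n\ge y)$. In particular $EG(v-Z)\le q$. Hence the equation $EG(\lambda-Z)=q$ has a smallest solution $\lambda$, and $\lambda\le v$. Define
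\begin{align*}
 h_0(z)&=1, & h_1(z)&=\frac{(z-u)_+}{E(Z-u)_+},\\
 h_2(z)&=\frac1{2u}\int_0^{2u}\frac{I\{z>t\}}{\oF(t)}\,dt, & h_3(z)&=\frac1{L\,(\oF(z)\vee q)},\\
 h_4(z)&=\frac{G(\lambda-z)}q, & h_5(z)&=\frac{c_5}{\oF(z)(1+|Y(z)|)^2},
\end{align*}
where $Y(z)=\log\big(q^{1/(k+1)}/\oF(z)\big)$ and $c_5$ is chosen so that $Eh_5(Z)=1$. Since $\oF(Z)$ is uniform on $(0,1)$, we have $c_5\in[1/2,1]$ and $Eh_3(Z)=1$. Thus every $h_if$ is a probability density.

The density $h_2f$ conditions a step to exceed a uniformly distributed threshold, and thereby treats all resolutions at once. The density $h_3f$ is a form of hazard rate twisting. The density $h_4f$ imitates a marginal of the zero-variance distribution, as in \cite{BRR16}. The last one resembles the very heavy-tailed proposal of \cite{ABH00}, placed on the scale of the hazard function. It takes care of outcomes with more than $k$ large steps.

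\begin{lem}\label{lem:many}
Let $k<j\le n$, $R\ge1$ and $z_1,\dots,z_j\ge u/R$. Put $\Pi=\prod_{i\le j}\oF(z_i)$. Then
\begin{align*}
 \prod_{i\le j}\frac1{h_5(z_i)}\le CR^2(q\vee\Pi).
\end{align*}
\end{lem}

\begin{proof}
Since $n>k$, \eqref{eq:tail} holds with $\alpha\ge\beta/(k+1)$. We have $(1+u)^{-\beta}\le C_0q$ and $1+z_i\ge(1+u)/R$, so
\begin{align*}
 \oF(z_i)\le C_0R^\alpha(1+u)^{-\alpha}\le C_0^2R^\alpha q^{1/(k+1)}.
\end{align*}
That is, $Y(z_i)\ge-b$ with $b=\log(C_0^2R^\alpha)\ge0$. With $y=(\sum_{i\le j}Y(z_i))_+$ it follows that $|Y(z_i)|\le y+nb$. Moreover, $\Pi=q^{j/(k+1)}\exp(-\sum_{i\le j}Y(z_i))$ and $j\ge k+1$, so $\Pi\le(q\vee\Pi)e^{-y}$. Therefore
\begin{align*}
 \prod_{i\le j}\frac1{h_5(z_i)}\le2^n(q\vee\Pi)\,e^{-y}(1+y)^{2n}\,(1+nb)^{2n}\le CR^2(q\vee\Pi).
\end{align*}
\end{proof}

\subsection{The asymptotic variance}

The next lemma is the main estimate.

\begin{lem}\label{lem:main}
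Suppose that under $\nu$ the steps are i.i.d.\ with density $hf$, where $8h\ge h_0+\dots+h_5$. Then, for $1\le r\le\infty$,
\begin{align*}
 E\big[w\,(X-v)^2I\{X>v+u/r\}\big]\le C(r\wedge L)^{k-3}q^2\gamma_p^2 .
\end{align*}
\end{lem}

\begin{proof}
We bound $w(z)=\prod_i1/h(z_i)$ at a point $z$ with sum $s>v$. By symmetry we may assume $z_1\ge\dots\ge z_n$. Every factor $1/h(z_i)$ is at most $8$.

Suppose first that $z_1>2u$. Then $s-v\le2n(z_1-u)$ and $w(z)\le8^n/h_1(z_1)$. By \eqref{eq:u}, $w(z)(s-v)\le Cq\gamma_p$. Such points contribute at most $Cq\gamma_pE(X-v)_+\le Cq^2\gamma_p^2$.

Suppose next that $z_1\le2u$. Put $\delta=(s-v)/(2n)$ and $R=u/\delta\ge1$. We claim that
\begin{align}\label{eq:point}
 w(z)\le CqR^2(R\wedge L)^{k-3}.
\end{align}
Let $j\ge1$ be the number of steps with $z_i\ge\delta$. Then
\begin{align}\label{eq:slack}
 \sum_{i\le j}(z_i-\delta)\ge s-n\delta>v .
\end{align}
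If $j>k$, then \eqref{eq:slack} gives $\prod_{i\le j}\oF(z_i)\le P(X>v)=q$, and \eqref{eq:point} follows from Lemma \ref{lem:many}.

Let $j\le k$. For $i\le j$ the interval $[z_i-\delta,z_i]$ lies in $[0,2u]$, so $h_2(z_i)\ge1/(2R\,\oF(z_i-\delta))$. Using the larger of $h_2$ and $h_3$ we get
\begin{align*}
 \frac1{h(z_i)}\le16(R\wedge L)\big(\oF(z_i-\delta)\vee q\big),\qquad2\le i\le j.
\end{align*}
By \eqref{eq:slack}, $\sum_{i=2}^j(z_i-\delta)\ge\lambda-z_1$. The definition of $G$ then yields
\begin{align*}
 \prod_{i=2}^j\big(\oF(z_i-\delta)\vee q\big)\le G(\lambda-z_1)\vee q\le q\big(h_0(z_1)+h_4(z_1)\big)\le8q\,h(z_1).
\end{align*}
Hence $w(z)\le16^nq(R\wedge L)^{j-1}$, and \eqref{eq:point} holds in this case too.

Finally, $R^2(s-v)^2=4n^2u^2$, and $R\le2nr$ when $s>v+u/r$. By \eqref{eq:point}, the points with $z_1\le2u$ contribute at most $Cqu^2(r\wedge L)^{k-3}P(X>v)$. The result follows since $u\le n\gamma_p$.
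\end{proof}

\begin{thm}\label{thm:upper}
Let $k\ge3$, and suppose that $n\le k$ or that \eqref{eq:tail} holds with $\beta\le(k+1)\alpha$. Let the steps be sampled independently from the density $\frac16(h_0+\dots+h_5)f$. Then, for every $p\in(0,1)$, the estimate $\hat\gamma_p$ is asymptotically normal and
\begin{align*}
 \frac{\sigma_p^2}{\gamma_p^2}\le C\Big(1+\log\frac1{1-p}\Big)^{k-3}.
\end{align*}
\end{thm}

\begin{proof}
We have $q^2\sigma_p^2\le E[w\,(X-v)_+^2]$ and $w\le6^n$. Apply Lemma \ref{lem:main} with $r=\infty$, and then Proposition \ref{prop:clt}.
\end{proof}

\begin{rem}
The sampling distribution does not involve the unknown quantile $v$. For $k=3$ the function $G$ is at most a one-dimensional maximum, however large $n$ is. The case $k=3$ includes all regularly varying tails with index greater than one. For $n\le3$ the bound is an absolute constant, uniform in both $F$ and $p$.
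\end{rem}

\subsection{Finite samples}

The sample size at which the central limit theorem takes effect may depend on $p$. The next bound is free of this defect. Its sampling distribution depends on a quantile of $X$, so it should be read as an existence result.

\begin{prop}\label{prop:finite}
Under the assumptions of Theorem \ref{thm:upper}, for every $p\in(1/2,1)$ and $\vep\in(0,1)$ there is a sampling distribution with i.i.d.\ steps such that, for all $N\ge1$,
\begin{align*}
 P_\nu\big(|\hat\gamma_p-\gamma_p|>\vep\gamma_p\big)\le\frac{C}{N\vep^{k-1}} .
\end{align*}
\end{prop}

\begin{proof}
Let $u'$, $v'$ and $h_0,\dots,h_5$ be the quantities defined above for the level $p'=1-2q$. Then $v'\le v$, $\gamma_{p'}\le\gamma_p$ and $u'\le n\gamma_p$. Put
\begin{align*}
 r=\lceil2n(n+1)/\vep\rceil,\qquad\delta=u'/r,\qquad t_0=v'-n\delta,\qquad t_1=v'+\delta,
\end{align*}
so that $t_1-t_0\le\vep\gamma_p/2$. Let $\tau(z)=\min(\delta\lfloor z/\delta\rfloor,nu')$ and $\Omega=\{\sum_i\tau(Z_i)\ge t_0\}$. Since $v'\le nu'$,
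\begin{align*}
 \{X>v'\}\subset\Omega\subset\{X\ge t_0\},
\end{align*}
and in particular $\mu(\Omega)\ge2q$. Define
\begin{align*}
 h_6(z)=\frac1{nr+1}\sum_{i=0}^{nr}\frac{I\{z\ge i\delta\}}{\oF(i\delta)},\qquad
 h_7(z)=\frac{\mu(\Omega\mid Z_1=z)}{\mu(\Omega)},
\end{align*}
and sample the steps independently from $\frac18(h_0+\dots+h_7)f$.

We first show that
\begin{align}\label{eq:omega}
 w\le Cr^{k-1}\mu(\Omega)\quad\text{on }\Omega.
\end{align}
Take $z\in\Omega$ with $z_1\ge\dots\ge z_n$, and let $j$ be the number of steps with $z_i\ge\delta$. Then $\tau(z_i)=0$ for $i>j$. If $j=0$, then $\mu(\Omega)=1$ and $w\le8^n$. If $1\le j\le k$, then $\mu(\Omega\mid Z_1=z_1)\ge\prod_{i=2}^j\oF(\tau(z_i))$, so
\begin{align*}
 h_7(z_1)\prod_{i=2}^jh_6(z_i)\ge\frac{1}{(nr+1)^{j-1}\mu(\Omega)}.
\end{align*}
If $j>k$, then $\prod_{i\le j}\oF(z_i)\le\mu(\Omega)$, and Lemma \ref{lem:many} gives $w(z)\le Cr^2\mu(\Omega)$. This proves \eqref{eq:omega}.

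Let $\hat\mu(\Omega)$ be the total weight of the samples in $\Omega$, divided by $N$. By \eqref{eq:omega} and Chebyshev's inequality, $P_\nu(\hat\mu(\Omega)<q)\le Cr^{k-1}/N$. Let $\Xi=\sup_{t\ge t_1}|H_N(t)-H(t)|$. Lemma \ref{lem:max}, together with Lemma \ref{lem:main} at level $p'$, gives $P_\nu(\Xi>\vep\gamma_p/2)\le Cr^{k-3}/(N\vep^2)$.

Suppose that neither of these events occurs. Since $v+\delta\ge t_1$,
\begin{align*}
 \hat\gamma_p\le H_N(v+\delta)\le\gamma_p+\delta+\Xi\le(1+\vep)\gamma_p .
\end{align*}
Since $\hat\mu(\Omega)\ge q$, the function $H_N$ is non-increasing on $(-\infty,t_0]$. Its slope on $[t_0,t_1]$ is at most $1$. Hence
\begin{align*}
 \hat\gamma_p\ge\inf_{t\ge t_1}H_N(t)-(t_1-t_0)\ge\gamma_p-\Xi-\vep\gamma_p/2\ge(1-\vep)\gamma_p .
\end{align*}
\end{proof}

\section{A subexponential example and lower bounds}\label{sec:lower}

In this section we fix an integer $k\ge2$ and exponents $\alpha>1$ and $\beta>k\alpha$, and we take $n\ge k$. Positive constants $c$ and $C$ may depend on $n,k,\alpha,\beta$, but not on the sampling distribution.

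\subsection{Dynamic mixture algorithms}

For $J\ge1$, let $\mathcal M_J$ be the class of sampling distributions that satisfy at least one of the following conditions.
\begin{itemize}
\item[(a)] For each $i\le k$ there are probability measures $Q_{i1},\dots,Q_{iJ}$ such that the conditional distribution of $Z_i$, given the earlier steps, is a mixture of them. The mixing probabilities may depend on the earlier steps in any way.
\item[(b)] The distribution of $Z_1$ is a mixture of $F$ and $P(Z\in\cdot\mid Z>t)$, for some $t$.
\end{itemize}
In both cases the remaining steps are unrestricted. State-independent algorithms satisfy (a) with $J=1$. The scaling mixture algorithm (\cite{HS09}, Section 5.3) chooses between $f$ and one rescaled copy of $f$, so it satisfies (a) with $J=2$. The conditional mixture algorithm of \cite{DLW07} satisfies (b).

\subsection{The step distribution}

We begin with Behrend's construction, in the form that we need.

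\begin{lem}[cf.\ \cite{B46}]\label{lem:behrend}
For infinitely many $M$ there is a set $A\subset\{1,\dots,M\}$ with $m\ge M\exp(-C\sqrt{\log M})$ elements such that
\begin{align*}
 a_1+\dots+a_{k-1}=(k-1)a,\qquad a_1,\dots,a_{k-1},a\in A,
\end{align*}
implies $a_1=\dots=a_{k-1}=a$.
\end{lem}

\begin{proof}
Let $d\ge1$ and $M=(k2^d)^d$. Some sphere centered at the origin contains at least $2^{d^2}/(d4^d)\ge M(8k)^{-d}$ points of $\{0,\dots,2^d-1\}^d$. Read these points as integers in base $k2^d$ and add one to each. No carries occur when $k-1$ of the points are added. The equation therefore says that a point of the sphere is an average of points of the sphere, and by strict convexity they all coincide. Finally, $d\le C\sqrt{\log M}$.
\end{proof}

For such a set put $T=2kM$ and
\begin{align*}
 B=A\cup\{T-(k-1)a:a\in A\}\subset\{1,\dots,T-1\}.
\end{align*}
The elements of $B\setminus A$ exceed $T/2$, whereas $k$ elements of $A$ add up to at most $T/2$. So a solution of $b_1+\dots+b_k=T$ in $B$ has exactly one entry outside $A$. By Lemma \ref{lem:behrend} it is a permutation of $(a,\dots,a,T-(k-1)a)$. In particular, there are exactly $km$ solutions.

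Define
\begin{align*}
 x=e^{M\log^2M},\quad\Delta=\frac x{(k+1)T},\quad\theta=(2M)^k,\quad\eta=\frac1{\log M},\quad\omega=x^{-k\alpha}\theta^{-T}.
\end{align*}
As $M\to\infty$,
\begin{align}\label{eq:orders}
 \Delta=x^{1+o(1)},\qquad\omega=x^{-k\alpha+o(1)}.
\end{align}
Let $\rho$ be the measure with mass $x^{-\alpha}\theta^{-b}$ at the point $(kT+b)\Delta$, for each $b\in B$. It is supported on $(kT\Delta,x)$ and its total mass is at most $x^{-\alpha}$. Put
\begin{align*}
 \Gamma=\eta\sum_{j\ge1}j^{-2}\rho^{*j}.
\end{align*}
The term $j=1$ produces the lower bound. The other terms make the example subexponential.

We now superpose smoothed copies of $\Gamma$ at widely separated scales. Distribution functions are identified with their measures, and a bar denotes the tail of a finite measure. Let $K$ be the distribution with $\oK(y)=(1+y^\beta)^{-1}$, $y\ge0$, and let $\oK_\delta(y)=\oK(y/\delta)$. Starting from $x_0=1$, define measures $F_1,F_2,\dots$ recursively, in the following order.
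\begin{itemize}
\item Put $c_\ell=\sup_{y>0}y^\beta(\oK+\oF_1+\dots+\oF_{\ell-1})(y)$.
\item Choose $\kappa_\ell\in(0,1)$ and then $\delta_\ell\ge1$ so that
\begin{align}\label{eq:kappa}
 c_\ell(\kappa_\ell\delta_\ell)^{-\beta}+(1-\kappa_\ell)^{-2\beta}\le1+1/\ell .
\end{align}
\item Choose $M=M_\ell$ from Lemma \ref{lem:behrend}, with corresponding $x_\ell,\eta_\ell,\Gamma_\ell$, so large that $\log M_\ell\ge\max(2^{\ell+2},c_\ell,\delta_\ell^\beta)$ and $x_\ell\ge e^{x_{\ell-1}}$.
\item Put $F_\ell=\Gamma_\ell*K_{\delta_\ell}$.
\end{itemize}
Since $\Gamma_\ell$ has a finite exponential moment, $y^\beta\oF_\ell(y)$ has a finite positive limit as $y\to\infty$. Hence each $c_\ell$ is finite. The mass of $F_\ell$ is at most $2\eta_\ell\le2^{-\ell-1}$. Finally, let
\begin{align}\label{eq:F}
 F=\sum_{\ell\ge0}F_\ell,\qquad F_0=a_0K,
\end{align}
where $a_0\in[1/2,1]$ is chosen so that $F$ is a probability distribution.

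\begin{prop}\label{prop:subexp}
The distribution \eqref{eq:F} has a continuous density that is positive on $(0,\infty)$. It satisfies \eqref{eq:tail} and is subexponential.
\end{prop}

\begin{proof}
The density of $K$ is bounded and continuous on $\R$ and positive on $(0,\infty)$. Since $\delta_\ell\ge1$, the density of $F$ inherits these properties. For $1\le s\le\alpha$, using $\delta_\ell\le x_\ell$ and $\alpha<\beta$,
\begin{align}\label{eq:moment}
 \int y^sF_\ell(dy)\le C\eta_\ell\sum_{j\ge1}x_\ell^{-j\alpha}(jx_\ell)^s\le C\eta_\ell x_\ell^{s-\alpha}.
\end{align}
Thus $EZ^\alpha<\infty$, which gives the upper bound in \eqref{eq:tail}. The lower bound follows from $2\oF(y)\ge\oK(y)\ge(1+y)^{-\beta}$.

For subexponentiality we use two bounds that hold on the whole line. First, $\sum_{0<i<j}i^{-2}(j-i)^{-2}\le14j^{-2}$ gives $\Gamma_\ell*\Gamma_\ell\le14\eta_\ell\Gamma_\ell$. Also $\overline{K*K}(y)\le2\oK(y/2)\le2^{\beta+1}\oK(y)$. Hence
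\begin{align}\label{eq:self}
 \overline{F_\ell*F_\ell}\le C\eta_\ell\oF_\ell,\qquad\ell\ge1 .
\end{align}
Second, the hazard rate of $K$ at $y\ge0$ is at most $2\beta/(1+y)$. Therefore $\oK(t-\kappa(1+t))\le(1-\kappa)^{-2\beta}\oK(t)$ for $t\ge0$ and $\kappa\in(0,1)$. Write $F_{<\ell}=F_0+\dots+F_{\ell-1}$, and split according to whether the first summand exceeds $\kappa_\ell\delta_\ell(1+t)$. By \eqref{eq:kappa}, for $t\ge0$,
\begin{align*}
 \overline{F_{<\ell}*K_{\delta_\ell}}(\delta_\ell t)\le c_\ell\big(\kappa_\ell\delta_\ell(1+t)\big)^{-\beta}+\oK\big(t-\kappa_\ell(1+t)\big)\le(1+1/\ell)\oK(t).
\end{align*}
For $t<0$ the resulting bound is trivial. Convolution with $\Gamma_\ell$ gives
\begin{align}\label{eq:cross}
 \overline{F_{<\ell}*F_\ell}\le(1+1/\ell)\oF_\ell .
\end{align}
By \eqref{eq:self} and \eqref{eq:cross}, for each $r\ge1$,
\begin{align*}
 \overline{F*F}\le\overline{F_{<r}*F_{<r}}+\sum_{\ell\ge r}(2+2/\ell+C\eta_\ell)\oF_\ell .
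\end{align*}
The measure $F_{<r}$ has mass at most one and a regularly varying tail, so the first term is at most $(2+o(1))\oF_{<r}$ at infinity. It follows that
\begin{align*}
 \limsup_{y\to\infty}\frac{\overline{F*F}(y)}{\oF(y)}\le2+\frac2r+C2^{-r}.
\end{align*}
Let $r\to\infty$. The lower limit of the ratio is at least $2$ because the steps are positive, so $F$ is subexponential.
\end{proof}

\subsection{Computation of expected shortfall}

From now on the steps have distribution \eqref{eq:F}, $\ell$ is large, and the index $\ell$ is mostly suppressed. Put
\begin{align*}
 s_*=(k^2+1)T\Delta,\qquad v=s_*-\Delta/4,\qquad p_\ell=P(X\le v).
\end{align*}
Then $v$ is the quantile of $X$ at level $p=p_\ell$. Note that $k$ atoms of $\rho$ add up to $s_*$ exactly when their labels $b$ add up to $T$. For $b\in B$ let $I_b=[(kT+b)\Delta,(kT+b+1)\Delta)$.

\begin{lem}\label{lem:sizes}
For all large $\ell$,
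\begin{gather}
 \tfrac12\eta x^{-\alpha}\theta^{-b}\le F(I_b)\le2\eta x^{-\alpha}\theta^{-b},\qquad b\in B,\label{eq:cell}\\
 q\le Cm\omega,\qquad E(X-v)_+\le C\Delta m\omega,\qquad q\gamma_p\le CM\Delta m\omega.\label{eq:sizes}
\end{gather}
\end{lem}

\begin{proof}
Regard \eqref{eq:F} as a mixture and write $Z=V+W$ as follows. In the component $F_\ell$, the variables $V$ and $W$ are the independent parts coming from $\Gamma$ and $K_\delta$. In all other components $V=0$. Then $V$ is always an integer multiple of $\Delta$.

The components with index at most $\ell$ contribute at most $(c_\ell+\delta^\beta)y^{-\beta}\le2y^{-\beta}\log M$ to $P(W>y)$. By \eqref{eq:moment}, the later components contribute at most $Ce^{-(\alpha-1)x}$ to $EW$. By \eqref{eq:orders} and $\beta>k\alpha$,
\begin{align}\label{eq:W}
 E\big(W-\Delta/(2n)\big)_+\le x^{1-\beta+o(1)}=o(\Delta\omega).
\end{align}
In particular $P(W\ge\Delta)=o(\omega)$.

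The measures $\rho^{*j}$ with $j\ge2$ are supported above $x$, so $P(V=(kT+b)\Delta)=\eta x^{-\alpha}\theta^{-b}$. Given this event, $W<\Delta$ with probability at least $1/2$, since $\Delta\ge\delta$. Conversely, $Z\in I_b$ implies that $V=(kT+b)\Delta$ or $W\ge\Delta$. Since $\omega\le\eta x^{-\alpha}\theta^{-b}$, this proves \eqref{eq:cell}.

Next, decomposing each step in this way,
\begin{align}\label{eq:split}
 (X-s_*+\Delta/2)_+\le\Big(\sum_{i=1}^nV_i-s_*+\Delta\Big)_++\sum_{i=1}^n\big(W_i-\Delta/(2n)\big)_+ .
\end{align}
The distribution of $V$ is dominated by $\sum_{j\ge0}\rho^{*j}$. Hence that of $\sum_iV_i$ is dominated by $\sum_{j\ge0}(j+1)^n\rho^{*j}$. We integrate $(y-s_*+\Delta)_+$ term by term. The terms with $j<k$ vanish, because $(k-1)x\le s_*-\Delta$. The terms with $j>k$ contribute at most
\begin{align*}
 \sum_{j>k}(j+1)^njx\cdot x^{-j\alpha}\le Cx^{1-(k+1)\alpha}=o(\Delta\omega).
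\end{align*}
For $j=k$, a $k$-tuple of labels with sum $T+i$, $i\ge0$, contributes $(i+1)\theta^{-i}\Delta\omega$ to the integral against $\rho^{*k}$. Tuples with a smaller sum contribute nothing. There are $km$ tuples with $i=0$. There are at most $(2m)^k\le\theta$ tuples with $i\ge1$, and for these $(i+1)\theta^{-i}\le2/\theta$. So this integral is at most $(km+2)\Delta\omega$.

Together with \eqref{eq:W} and \eqref{eq:split} we obtain $E(X-v+\Delta/4)_+\le C\Delta m\omega$. The first two bounds in \eqref{eq:sizes} follow. The third follows from $q\gamma_p=qv+E(X-v)_+$ and $v\le CM\Delta$.
\end{proof}

We next find a substantial part of the event $\{X>v\}$ that the algorithm seldom visits.

\begin{lem}\label{lem:thin}
For all large $\ell$, every $J\ge1$ and every $\nu\in\mathcal M_J$, there is an event $D\subset\{X\ge v+\Delta/4\}$ with
\begin{align*}
 \mu(D)\ge c\,\eta^km\omega,\qquad\nu(D)\le(2J)^km^{1-k}.
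\end{align*}
\end{lem}

\begin{proof}
For $a\in A$ let $I_{a,i}=I_a$ for $i<k$ and $I_{a,k}=I_{T-(k-1)a}$, and put
\begin{align*}
 D_a=\{Z_i\in I_{a,i}\text{ for }i=1,\dots,k\}.
\end{align*}
For each $i$ the intervals $I_{a,i}$, $a\in A$, are disjoint. On $D_a$ we have $X\ge s_*$, and $\mu(D_a)\ge(\eta/2)^k\omega$ by \eqref{eq:cell}. It suffices to show that at least half of the $a\in A$ satisfy $\nu(D_a)\le(2J/m)^k$, for we may then let $D$ be the union of these $D_a$.

In case (a), put $Q_i=Q_{i1}+\dots+Q_{iJ}$. Successive conditioning gives $\nu(D_a)\le\prod_{i\le k}Q_i(I_{a,i})$. By the inequality of arithmetic and geometric means,
\begin{align*}
 \sum_{a\in A}\nu(D_a)^{1/k}\le\frac1k\sum_{i=1}^k\sum_{a\in A}Q_i(I_{a,i})\le J,
\end{align*}
and the claim follows.

In case (b), discard the two smallest $a\in A$ for which $I_a$ meets $(t,\infty)$, or all such $a$ if there are fewer than two. If a remaining $I_a$ meets $(t,\infty)$, then $I_{a'}\subset(t,\infty)$ for some $a'<a$ in $A$. By \eqref{eq:cell},
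\begin{align*}
 P(Z\in I_a\mid Z>t)\le F(I_a)/F(I_{a'})\le4/\theta .
\end{align*}
Also $F(I_a)\le4/\theta$ for every $a$. Hence $\nu(D_a)\le\nu(Z_1\in I_a)\le4/\theta\le m^{-k}$ for all but at most two values of $a$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $4\le k\le n$, $\alpha>1$ and $\beta>k\alpha$, and let the steps have the subexponential distribution \eqref{eq:F}. Then $p_\ell\to1$, and the following statements hold at the level $p=p_\ell$.
\begin{itemize}
\item[(i)] For all large $\ell$, every $J\ge1$ and every $\nu\in\mathcal M_J$,
\begin{align*}
 1+\frac{\sigma_p^2}{\gamma_p^2}\ge J^{-k}L^{k-3}\exp\big(-C\sqrt{\log L}\big).
\end{align*}
\item[(ii)] For each fixed $J$ there are $\vep_\ell\to0$ and sample sizes $N_\ell=\vep_\ell^{-(k-1)+o(1)}$ such that, for all large $\ell$ and every $\nu\in\mathcal M_J$, the estimate based on $N_\ell$ samples satisfies
\begin{align*}
 P_\nu\big(\hat\gamma_p<(1-\vep_\ell)\gamma_p\big)\ge1/20 .
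\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
Lemmas \ref{lem:sizes} and \ref{lem:thin} give $c\,\eta^km\omega\le q\le Cm\omega$. By \eqref{eq:orders}, $p_\ell\to1$ and
\begin{align}\label{eq:LM}
 L\sim k\alpha M\log^2M .
\end{align}
Take $D$ from Lemma \ref{lem:thin}, and put $\pi=E(X-v)_+$ and $\pi_D=E[(X-v)_+;D]$. Then $\pi_D\ge\Delta\mu(D)/4$. By \eqref{eq:sizes} there is a constant $c'>0$ with
\begin{align}\label{eq:share}
 \frac{\pi_D}{\pi}\ge c'\eta^k,\qquad\frac{\pi_D}{q\gamma_p}\ge\frac{c'\eta^k}M .
\end{align}

(i) By the Cauchy--Schwarz inequality, $\pi_D^2\le\nu(D)\,E_\nu[w^2(X-v)_+^2]$. Since $\pi\le q\gamma_p$, it follows from \eqref{eq:sigma} and \eqref{eq:share} that
\begin{align*}
 1+\frac{\sigma_p^2}{\gamma_p^2}\ge\frac{E_\nu[w^2(X-v)_+^2]}{q^2\gamma_p^2}\ge\frac{\pi_D^2}{q^2\gamma_p^2\,\nu(D)}\ge\frac{c\,\eta^{2k}m^{k-1}}{J^kM^2}.
\end{align*}
Now use Lemma \ref{lem:behrend}, $\eta=1/\log M$ and \eqref{eq:LM}.

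(ii) Put
\begin{align*}
 N=N_\ell=\Big\lfloor\frac{m^{k-1}}{40(2J)^k}\Big\rfloor,\qquad\vep_\ell=\frac{c'\eta^k}{2M}.
\end{align*}
Then $N_\ell=\vep_\ell^{-(k-1)+o(1)}$, and $\pi/N\le\pi_D/2$ for large $\ell$ by \eqref{eq:share}. Let $\xi_i=w_i(X_i-v)_+$ if the $i$th sample is outside $D$, and $\xi_i=0$ otherwise. Then $E_\nu\xi_i=\pi-\pi_D$. Theorem \ref{thm:feige}, applied to the variables $\xi_i/\pi$, shows that with probability at least $1/13$,
\begin{align*}
 \frac1N\sum_{i=1}^N\xi_i<\pi-\pi_D+\frac\pi N\le\pi-\frac{\pi_D}2 .
\end{align*}
The probability that some sample falls in $D$ is at most $N\nu(D)\le1/40$. Hence, with probability at least $1/13-1/40>1/20$,
\begin{align*}
 \hat\gamma_p\le H_N(v)<v+\frac{\pi-\pi_D/2}q=\gamma_p-\frac{\pi_D}{2q}\le(1-\vep_\ell)\gamma_p .
\end{align*}
\end{proof}

Part (i) shows that the exponent $k-3$ in Theorem \ref{thm:upper} cannot be lowered, and part (ii) does the same for the exponent $k-1$ in Proposition \ref{prop:finite}. A gap of $\exp(C\sqrt{\log L})$ remains between the two bounds on the variance. It does not affect the threshold for bounded relative error.

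\begin{cor}
Let $n\ge2$ and $1<\alpha\le\beta$. The following are equivalent.
\begin{itemize}
\item[(i)] For every distribution on $(0,\infty)$ that has a positive density and satisfies \eqref{eq:tail} for some $C_0$, there are state-independent sampling distributions with $\limsup_{p\to1}\sigma_p^2/\gamma_p^2<\infty$.
\item[(ii)] Either $n\le3$ or $\beta\le4\alpha$.
\end{itemize}
The equivalence remains true if the sampling distributions in \textup{(i)} may be taken from $\mathcal M_J$, for any fixed $J$.
\end{cor}

\begin{proof}
If (ii) holds, apply Theorem \ref{thm:upper} with $k=3$. Otherwise apply Proposition \ref{prop:subexp} and Theorem \ref{thm:lower} with $k=4$.
\end{proof}

\begin{rem}
The positive half of the corollary cannot be obtained by the route of \cite{HS09}, which starts from bounded relative error for tail probabilities. Indeed, let $2\alpha<\beta\le4\alpha$ and take the distribution \eqref{eq:F} with $k=2$. By Lemmas \ref{lem:sizes} and \ref{lem:thin}, for fixed $J$ and every $\nu\in\mathcal M_J$,
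\begin{align*}
 \frac{E_\nu[w^2I\{X>v\}]}{P(X>v)^2}\ge\frac{\mu(D)^2}{q^2\,\nu(D)}\ge\frac{c\,\eta^4m}{J^2}\to\infty
\end{align*}
along the levels $p_\ell$. For this distribution, state-independent sampling computes expected shortfall with bounded relative error, although it cannot do so for tail probabilities.
\end{rem}

\end{document}
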